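# PAIRED FLOW MATCHING WITH FINITE CODES: A ONE-THIRD SAVING AND ITS COST IN RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Paired flow matching (PairedFM) trains an encoder by predicting the displacement between two observations, with the aim of avoiding the reconstruction bottleneck of autoencoders. Its recovery theorem, however, says that a small loss implies accurate reconstruction when the velocity has a fixed Lipschitz constant. We ask how many bits the objective actually saves. In high dimension, the answer is one third. For data with a bounded density on a $D$-dimensional cube, the best $N$-valued code has reconstruction error of order $N^{-2/D}$, whereas the best PairedFM loss lies between orders $N^{-3/D}$ and $N^{-3/(D+4)}$. With an $L$-Lipschitz velocity, the gain over reconstruction is a factor $L^{1/3-O(1/D)}$, throughout a range of $L$ that grows with $N$. An entropy inequality with an absolute constant shows that gaining any factor in the loss costs its square in reconstruction error. As a result, encoders that minimize the unrestricted loss reconstruct no better, up to constants, than a grid with a fraction $12/(D+4)$ of their bits. We also determine how the saving depends on the distribution of training times.

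## 1 INTRODUCTION

An objective for representation learning matters most when the representation cannot store everything. For reconstruction, this regime is described by quantization theory: with $N$ codewords in dimension $D$, the optimal mean-square error has order $N^{-2/D}$ (Shannon, 1959; Zador, 1982). Paired flow matching (Anonymous, 2027) replaces reconstruction by a different task. A velocity field sees the codes of two independent observations and one point on the segment between them, and it predicts their difference. We study the quantization problem that this task defines.

Let $R$ be the PairedFM loss, and let $\mathcal E$ be the mean-square error of the best reconstruction from the code. For a velocity that is $L$-Lipschitz in its state, with $L\ge1$, Theorem 1 of Anonymous (2027) gives

$$\mathcal E\le \tfrac32 LR. \tag{1}$$

This leaves two questions open. At a given code size, can the loss be much smaller than the optimal reconstruction error? If so, what happens to the representations that minimize it?

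We show that the loss can be polynomially smaller, but only at the expense of recovery. For data with a bounded density, every $N$-valued encoder and every velocity satisfy

$$R^2\,\mathcal E\gtrsim\big(N^{-2/D}\big)^3 .$$

Inequality (1) bounds the recovery error from above when the loss is small, and this inequality bounds it from below. We construct codes that attain its exponents as the dimension grows. Their cells are thin slabs around discontinuous graphs, so that one third of the coordinates act as a checksum for the others.

**Contributions.**

1. **A trade-off between loss and recovery.** We relate the loss, the recovery error, and the conditional entropy of the data, with no regularity assumption on the velocity (Theorem 1).
2. **Optimal loss at a given code size.** We give upper and lower bounds, with and without a Lipschitz constraint, whose exponents agree to leading order in the dimension (Theorem 2).
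3. **Recovery by loss minimizers.** We show that enlarging the velocity class makes every near-minimizer worse at recovery and at generating its target (Corollary 1).
4. **The roles of time sampling, dimension, and pairing.** With $\mathrm{Beta}(b,b)$ training times, the high-dimensional rate exponent is exactly $\min\{2+b,4\}$, compared with $2$ for reconstruction (Theorem 3 and Corollary 2). With uniform times, an ordinary grid is optimal up to constants if $D\le2$ or if the source is Gaussian noise (Proposition 2).

### 1.1 Related work

**Flow matching with codes.** The closest work is Anonymous (2027), which introduces the objective and proves (1), but does not study its minimum under a limit on code size. Liang et al. (2024) and Sargent et al. (2025) train quantized encoders for flows with a Gaussian source. The irreducible part of a flow matching loss measures the crossing of interpolation paths (Liu et al., 2023), and Mei et al. (2026) study its dependence on time. We minimize this quantity over encoders applied to both endpoints. We know of no earlier rates for that problem.

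**Coding with side information.** Large, disconnected cells are a classical way to exploit side information at a decoder (Slepian & Wolf, 1973; Wyner & Ziv, 1976). Here the side information mixes two encoded sources with a coefficient that the encoder does not know. Our construction combines Shannon's random covering argument with a multiscale map. Analog codes use similar expansions to work at many noise levels at once (Santhi & Vardy, 2006; Taherzadeh & Khandani, 2008). A second, complex-linear construction is suggested by Hopf fibrations and fibrations by skew planes (Ovsienko & Tabachnikov, 2013).

**Entropy inequalities.** Additive Gaussian test channels approximate rate–distortion functions (Zamir, 1996), and Gaussian inputs approximate capacities (Zamir & Erez, 2004). Our lower bound uses one comparison of each kind, in the manner of entropic Ruzsa inequalities (Kontoyiannis & Madiman, 2014). In PairedFM the signal and the noise have the same law, so the unknown entropies in the two comparisons cancel.

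## 2 PAIRED FLOW MATCHING WITH FINITE CODES

### 2.1 Problem setup

Let $Y,Y_0,Y_1$ be independent with law $P$ on $\mathbb R^D$. For $0<t<1$, put $Y_t=(1-t)Y_0+tY_1$. For a measurable encoder $h$ and velocity $v$, define

$$\ell_t(h,v)=\mathbb E\big\|v(Y_t,t\mid h(Y_0),h(Y_1))-(Y_1-Y_0)\big\|^2,\qquad R(h,v)=\int_0^1\ell_t(h,v)\,dt.$$

The recovery error is

$$\mathcal E(h)=\mathbb E\big\|Y-\mathbb E[Y\mid h(Y)]\big\|^2 .$$

We call $v$ *$L$-Lipschitz* if $z\mapsto v(z,t\mid c_0,c_1)$ is $L$-Lipschitz on $\mathbb R^D$ for all $t,c_0,c_1$. Let $\mathcal R(N)$ be the infimum of $R(h,v)$ over encoders with at most $N$ values and all velocities. Let $\mathcal R(N,L)$ be the same infimum over $L$-Lipschitz velocities.

The reference construction is the *grid code*. It divides the unit cube into $\lfloor N^{1/D}\rfloor^D$ equal cubes and predicts the difference of the two cube centers. Its velocity is constant in the state. Its recovery error and its loss at every time are $O(N^{-2/D})$.

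### 2.2 Graph codes

To improve on the grid, write $y=(u,w)\in\mathbb R^n\times\mathbb R^m$ with $n+m=D$. A *graph code* covers the cube by slabs of thickness $\delta$ around random graphs $w=F(u)+\theta$. It reports the index of the first slab that contains $y$. About $\delta^{-m}$ slabs are needed.

Let $I_j(u)$ be the half-open dyadic cube of side $2^{-j}$ containing $u$. For a parameter $\gamma\ge1$, we take

$$F(u)=\sum_{j=1}^{J}2^{-\gamma j}\,\xi_{I_j(u)}. \tag{2}$$

Here the $\xi_I$ are independent and uniform on $[0,1]^m$, and $J$ is the least integer with $2^{-\gamma J}\le\delta$.

The following informal calculation explains the exponent; Appendix B gives the proof. Take $\gamma=2$ and $t\le1/2$. Moving the target's $u$-coordinate by $r$ along its graph typically changes the $w$-coordinate of $Y_t$ by $tr^2$. This exceeds the slab thickness once $r^2>\delta/t$. The source can move too, but when $2m\ge n+2$ it is unlikely to cancel the change in both $u$ and $w$. The loss at time $t$ is then about $\min\{1,\delta/t\}$. Its integral is $\delta$, up to logarithms, while $N\approx\delta^{-m}$ with $m\approx D/3$.

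## 3 LOSS AND RECOVERY GUARANTEES

We begin with an inequality valid for all encoders, compare it with graph codes, and then draw conclusions about minimizers. Appendices A–C contain the proofs.

### 3.1 Model and regularity

**Assumption 1 (Bounded density).** The law $P$ has a density that is at most $M$ and vanishes outside $[0,1)^D$.

No smoothness or lower bound on the density is required. If the data have such a density within a $d$-dimensional affine subspace, the results apply with $d$ in place of $D$. Constants in $\lesssim$ and $\asymp$ may depend on $D$, $M$, $\gamma$, and the parameter $b$ introduced below.

Write $\mathsf H$ for differential entropy, and define

$$Q(h)=\frac{D}{2\pi e}\exp\Big(\frac2D\,\mathsf H(Y\mid h(Y))\Big).$$

This is Shannon's lower bound on the recovery error. Under Assumption 1, an encoder with at most $N$ values has $\mathsf H(Y\mid h(Y))\ge-\log(MN)$. Hence

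$$\frac{D}{2\pi e}(MN)^{-2/D}\le Q(h)\le\mathcal E(h)\le D. \tag{3}$$

In particular, the optimal recovery error has order $N^{-2/D}$.

### 3.2 The trade-off between loss and recovery

**Theorem 1 (Loss–recovery inequality).** *Suppose $P$ has a finite second moment and $\mathsf H(Y\mid h(Y))$ is finite. Every velocity satisfies*

$$R(h,v)^2\,\mathcal E(h)\ge\tfrac49\,Q(h)^3. \tag{4}$$

*If $v$ is $L$-Lipschitz with $L\ge1$, then*

$$R(h,v)\ge\tfrac23\,L^{-1/3}\,Q(h). \tag{5}$$

By (4), a loss of $Q/A$ forces a recovery error of at least $\frac49A^2Q$. The proof uses only that the two observation–code pairs are independent and identically distributed. Thus (4) also holds for stochastic encoders, with $h(Y)$ replaced by the random code.

Combining (1) with Shannon's bound gives $R\ge\frac23L^{-1}Q$. Inequality (5) improves the power of $L$ from $1$ to $1/3$. The next theorem shows that no smaller power holds in all dimensions.

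### 3.3 Optimal loss at a given code size

**Theorem 2 (The one-third saving).** *Under Assumption 1, for every $N\ge1$,*

$$N^{-3/D}\lesssim\mathcal R(N)\lesssim N^{-3/(D+4)}. \tag{6}$$

*For $1\le L\le N^{3/(D+5)}$,*

$$L^{-1/3}N^{-2/D}\lesssim\mathcal R(N,L)\lesssim L^{-1/3+3/D}N^{-2/D}. \tag{7}$$

Up to additive constants, reaching recovery error $\varepsilon$ takes $\frac D2\log_2(1/\varepsilon)$ bits. Reaching PairedFM loss $\varepsilon$ takes between $\frac D3\log_2(1/\varepsilon)$ and $\frac{D+4}3\log_2(1/\varepsilon)$ bits. The velocities used for both upper bounds are globally Lipschitz, so they define unique flows.

### 3.4 Recovery and generation by loss minimizers

Theorem 2 exhibits particular codes with small loss. Any near-minimizer must do about as well, and Theorem 1 then limits how well it can reconstruct.

**Corollary 1 (Minimizers lose recovery).** *Under Assumption 1, let $h$ have at most $N$ values. If $R(h,v)\le2\mathcal R(N)$, then*

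$$\mathcal E(h)\gtrsim\big(N^{12/(D+4)}\big)^{-2/D}. \tag{8}$$

*If instead $v$ is $L$-Lipschitz, $1\le L\le N^{3/(D+5)}$, and $R(h,v)\le2\mathcal R(N,L)$, then*

$$L^{2/3-6/D}N^{-2/D}\lesssim\mathcal E(h)\lesssim L^{2/3+3/D}N^{-2/D}. \tag{9}$$

*Both lower bounds also hold for $\mathbb E\|Z_1-Y_1\|^2$, for any output $Z_1$ computed from $Y_0$ and $h(Y_1)$.*

The right side of (8) is the error of a grid that uses a fraction $12/(D+4)$ of the available bits. Inequality (9) shows how this deterioration develops. Bound (1) permits recovery to worsen as $L$ grows; for $D\ge10$, minimizing the loss forces it to worsen.

The last assertion covers the output of the PairedFM flow. It concerns the distance from that output to its own target. The distribution of the output may still be close to $P$.

### 3.5 Time sampling, dimension, and pairing

For $b>0$, let $R_b(h,v)$ be the average of $\ell_t(h,v)$ over $t\sim\mathrm{Beta}(b,b)$. Let $\mathcal R_b(N)$ be its infimum over encoders with at most $N$ values and all velocities. Uniform sampling is the case $b=1$. All our improvements on the grid come from the following statement.

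**Proposition 1 (Graph codes).** *Suppose Assumption 1 holds and $D=n+m$ with $n,m\ge1$. Assume either*

*(i) $\gamma\ge1$ and $\gamma m\ge n+2$, or*

*(ii) $\gamma=1$ and $m=n$ is even.*

*For every $b>0$ and $\delta\in(0,1/4]$, there are an encoder with at most $\lceil2(3/\delta)^m\log(1/\delta)\rceil+1$ values and a $(2\sqrt D/\delta)$-Lipschitz velocity such that*

$$R_b(h,v)\lesssim\delta^{\min\{b,\,2/\gamma\}}\log^2(1/\delta).$$

**Theorem 3 (Dependence on time sampling).** *Under Assumption 1, let $a=\min\{b,2\}$. Then*

$$N^{-(2+a)/D}\lesssim\mathcal R_b(N)\lesssim N^{-(2+a)/(D+4)}. \tag{10}$$

*If $b\ge2$ and $4$ divides $D$, the upper bound improves to $N^{-4/D}\log^3N$ for $N\ge2$.*

Sampling the endpoints less often therefore increases the saving, until half the bits are saved. The gap in (10) disappears in the usual limit of rate–distortion theory, where the number of bits per coordinate is fixed and the dimension grows.

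**Corollary 2 (Exact rate exponent).** *Let $P=P_0^{\otimes D}$, where $P_0$ has a bounded density on $[0,1)$. Put $\Delta_b(r)=\limsup_{D\to\infty}D^{-1}\mathcal R_b(2^{rD})$. Then*

$$\lim_{r\to\infty}\frac{-\log_2\Delta_b(r)}{r}=\min\{2+b,4\}.$$

For uniform times the exponent is $3$, while for reconstruction it is $2$. This difference requires both enough dimensions and the paired source.

**Proposition 2 (Cases where the grid is optimal).** *Suppose Assumption 1 holds and times are uniform.*

*(i) If $D\le2$, then $\mathcal R(N)\asymp N^{-2/D}$.*

*(ii) Replace $Y_0$ by an unencoded standard Gaussian vector, and let $R^{\mathrm G}(h)$ be the resulting loss minimized over velocities. For every $D$ and every finite-valued $h$,*

$$\sqrt{DQ(h)/2}\le R^{\mathrm G}(h)\le\tfrac\pi2\sqrt{D\,\mathcal E(h)}.$$

*In both cases the grid encoder is optimal up to a constant factor.*

## 4 DISCUSSION

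In high dimension, PairedFM reaches a given loss with one third fewer bits than reconstruction needs to reach the same error. Every code that realizes this saving reconstructs poorly for its size. At a fixed code size, the Lipschitz bound on the velocity determines how much recovery a minimizer gives up.

We have not determined the exact exponent of $\mathcal R(N)$ at a fixed $D\ge3$, and Proposition 2 shows that it is not always $3/D$. The rates concern population optima and do not say whether gradient training finds graph codes. They also leave open the case of curved supports, where the interpolated point can carry additional information about the endpoints.

## A PROOFS OF THE LOWER BOUNDS

Write $C=(h(Y_0),h(Y_1))$, $Q=Q(h)$, and $\mathcal E=\mathcal E(h)$. Define $\psi(x)=\frac D2\log(2\pi ex/D)$, so that $\mathsf H(Y\mid h(Y))=\psi(Q)$. Since Gaussians maximize entropy at a given second moment,

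$$\mathsf H(U\mid U')\le\psi\big(\mathbb E\|U-g(U')\|^2\big) \tag{A.1}$$

for a random vector $U\in\mathbb R^D$ and any predictor $g(U')$.

### A.1 The loss–recovery inequality

**Lemma 1.** *Under the hypotheses of Theorem 1, let $s>0$, $T=Y_0+sY_1$, and $\mu(s)=\mathbb E\|Y_1-\mathbb E[Y_1\mid T,C]\|^2$. Then*

$$\sqrt Q\le\sqrt{\mu(s)}+s\sqrt{\mathcal E}.$$

*Proof.* Let $W$ be an independent centered isotropic Gaussian vector with $\mathbb E\|W\|^2=\lambda>0$. Then $\mathsf H(W)=\psi(\lambda)$. Because the two observation–code pairs are independent and identically distributed, we can define

$$\Phi=\mathsf H(Y_0+W\mid C)=\mathsf H(Y_1+W\mid C).$$

All entropies below are finite. Second moments bound them above, and a conditionally independent summand of finite entropy bounds each of them below.

Conditional on $C$, data processing gives

$$\mathsf H(T\mid C)-\psi(Q)=I(Y_1;T\mid C)\ge I(Y_1+W;T\mid C)\ge\Phi-\psi(\mu(s)+\lambda).$$

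The last step applies (A.1) to $Y_1+W$, with predictor $\mathbb E[Y_1\mid T,C]$.

Conditional on $C$, the variables $T$, $Y_0$, $Y_0+W$ form a Markov chain. Therefore

$$\Phi-\psi(\lambda)=I(Y_0;Y_0+W\mid C)\ge I(T;Y_0+W\mid C)\ge\mathsf H(T\mid C)-\psi(s^2\mathcal E+\lambda).$$

Here (A.1) is applied to $T$, with predictor $Y_0+W+s\,\mathbb E[Y_1\mid C]$.

Adding the two inequalities cancels both $\Phi$ and $\mathsf H(T\mid C)$. Exponentiating what remains gives

$$Q\le\frac{(\mu(s)+\lambda)(s^2\mathcal E+\lambda)}{\lambda}.$$

The infimum of the right side over $\lambda>0$ is $(\sqrt{\mu(s)}+s\sqrt{\mathcal E})^2$. □

*Proof of Theorem 1.* Put $s=t/(1-t)$. Then $Y_t=(1-t)T$, $Y_1-Y_0=(Y_1-Y_t)/(1-t)$, and $ds=dt/(1-t)^2$. Lemma 1 yields

$$\ell_t(h,v)\ge\frac{\mu(s)}{(1-t)^2}\ge\frac{(\sqrt Q-s\sqrt{\mathcal E})_+^2}{(1-t)^2}. \tag{A.2}$$

By (A.1), $Q\le\mathcal E$, so the positive part vanishes for $s\ge1$. Thus

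$$\int_0^{1/2}\ell_t\,dt\ge\int_0^{\sqrt{Q/\mathcal E}}(\sqrt Q-s\sqrt{\mathcal E})^2\,ds=\frac{Q^{3/2}}{3\sqrt{\mathcal E}}.$$

Exchanging the endpoints gives the same bound on $[1/2,1]$. This proves (4).

For (5), we may assume $R<\infty$. For any law with finite second moment and any $L$-Lipschitz velocity, Theorem 1 of Anonymous (2027) states that $\mathcal E\le R/\beta$, where

$$\beta=\int_0^1\big[(1-tL)_+^2+(1-(1-t)L)_+^2\big]\,dt.$$

It requires no continuity of the encoder. For $L\ge1$ we have $\beta=2/(3L)$, which gives (1). Substituting (1) into (4) gives $R^3\ge8Q^3/(27L)$. □

### A.2 Lower bounds at a given code size

We prove that, under Assumption 1,

$$\mathcal R_b(N)\ge c_b\,D\,(MN)^{-\min\{2+b,4\}/D}, \tag{A.3}$$

where $c_b>0$ depends only on $b$.

For $t\le1/2$, we have $s/4\le t(1-t)\le s$. The $\mathrm{Beta}(b,b)$ density is therefore at least a constant, depending only on $b$, times $s^{b-1}$. Integrating (A.2) and using (3) gives

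$$R_b\ge c_b'\,Q^{1+b/2}\mathcal E^{-b/2}\ge c_b''\,D\,(MN)^{-(2+b)/D}.$$

For the other exponent, put $V=Y_1-Y_0$. The map $(Y_0,Y_1)\mapsto(Y_t,V)$ has determinant one, and $Y_t$ lies in the unit cube. Hence

$$\mathsf H(V\mid Y_t,C)=2\mathsf H(Y\mid h(Y))-\mathsf H(Y_t\mid C)\ge-2\log(MN).$$

By (A.1), $\ell_t\ge\frac D{2\pi e}(MN)^{-4/D}$ for every $t$. The two estimates prove (A.3), and with it the lower bounds in (6) and (10). The lower bound in (7) follows from (3) and (5).

## B PROOFS FOR GRAPH CODES

Fix $\delta\in(0,1/4]$. Let $F:[0,1)^n\to[0,1]^m$ be a random map, and let $F^0,F^1$ be independent copies. Given $u_0,u_1\in[0,1)^n$ and $t\in(0,1/2]$, call a pair of points $u_0',u_1'\in[0,1)^n$ *admissible* if

$$\begin{aligned}
\|(1-t)(u_0'-u_0)+t(u_1'-u_1)\|_\infty&\le\delta,\\
\|(1-t)(F^0(u_0')-F^0(u_0))+t(F^1(u_1')-F^1(u_1))\|_\infty&\le2\delta.
\end{aligned} \tag{B.1}$$

Define the ambiguity

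$$\Gamma_t=\sup_{\text{admissible}}\max\big\{\|u_1'-u_1\|_\infty,\ \|F^1(u_1')-F^1(u_1)\|_\infty\big\}\le1.$$

The maps we use are semialgebraic in $u$ and in finitely many random parameters. All suprema and infima below are therefore jointly Borel in their arguments.

### B.1 From random graphs to an encoder and a velocity

**Lemma 2.** *Suppose Assumption 1 holds and $\mathbb E\Gamma_t^2\le\phi(t)$ for all $u_0,u_1$ and $t\in(0,1/2]$. Put $p=(\delta/3)^m$ and $K=\lceil2p^{-1}\log(1/\delta)\rceil$. There are an encoder with at most $K+1$ values and a $(2\sqrt D/\delta)$-Lipschitz velocity such that*

$$R_b(h,v)\lesssim\int_0^{1/2}t^{b-1}\phi(t)\,dt+\delta^2+\delta^m.$$

*Proof.* **Encoder.** Take independent copies $F_1,\dots,F_K$ of $F$ and independent shifts $\theta_i$ uniform on $[-2,1]^m$. Set

$$S_i=\{(u,w)\in[0,1)^D:\ w-F_i(u)-\theta_i\in[0,\delta)^m\}.$$

Let $h(y)$ be the least $i$ with $y\in S_i$, and let $h(y)=0$ if there is none. Conditional on all the maps $F_i$, a fixed point of the cube lies in each slab independently with probability $p$.

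**Velocity.** For a pair $y_0',y_1'$ in the cube, write $V'=y_1'-y_0'$ and $y_t'=(1-t)y_0'+ty_1'$. Define the coordinates of the velocity by the inf-convolution

$$v_k(z,t\mid i,j)=\inf\Big\{V_k'+\frac2\delta\|z-y_t'\|_\infty:\ h(y_0')=i,\ h(y_1')=j\Big\}.$$

Set $v=0$ if either cell is empty. Each coordinate is $(2/\delta)$-Lipschitz, so $v$ is $(2\sqrt D/\delta)$-Lipschitz.

Fix a true pair $(y_0,y_1)$ with codes $(i,j)$, displacement $V$, and interpolation $y_t$. Call a pair with the same codes *close* if $\|y_t'-y_t\|_\infty\le\delta$. At $z=y_t$, the true pair contributes $V_k$ to the infimum. A pair that is not close contributes more than $V_k'+2>V_k$. A close pair contributes at least $V_k'$. Consequently,

$$\|v(y_t,t\mid i,j)-V\|_\infty\le\sup_{\text{close}}\|V'-V\|_\infty\le2. \tag{B.2}$$

The supremum is unchanged under $(y_0,y_1,t)\mapsto(y_1,y_0,1-t)$. It therefore suffices to bound it for $t\le1/2$.

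Suppose $i$ and $j$ are distinct and nonzero. Within a slab, an increment of $w$ differs from the corresponding increment of its graph by at most $\delta$. Every close pair thus satisfies (B.1) with $(F^0,F^1)=(F_i,F_j)$. Write $\Gamma_t^{ij}$ for the resulting ambiguity. Then $\|y_1'-y_1\|_\infty\le\Gamma_t^{ij}+\delta$. Since $V=(y_1-y_t)/(1-t)$,

$$\sup_{\text{close}}\|V'-V\|_\infty\le2\Gamma_t^{ij}+4\delta. \tag{B.3}$$

**Averaging.** For distinct nonzero $i,j$, the event $\{h(y_0)=i,\ h(y_1)=j\}$ requires $y_0\in S_i$ and $y_1\in S_j$. It also requires the endpoint with the larger code to miss the other $\max\{i,j\}-2$ earlier slabs. These conditions involve different shifts. Conditional on the maps, the event therefore has probability at most $p^2(1-p)^{\max\{i,j\}-2}$. Since $\Gamma_t^{ij}$ does not depend on the shifts,

$$\sum_{\substack{i,j\ge1\\ i\ne j}}\mathbb E\big[(\Gamma_t^{ij})^2\,\mathbf 1\{h(y_0)=i,\,h(y_1)=j\}\big]\le\phi(t)\sum_{l\ge2}2(l-1)p^2(1-p)^{l-2}=2\phi(t).$$

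Two exceptional events remain. Some endpoint has code $0$ with probability at most $2(1-p)^K\le2\delta^2$. Each slab has volume at most $\delta^m$, so for every realization of the encoder, $Y_0$ and $Y_1$ share a nonzero code with probability at most $M\delta^m$.

Use (B.2) on these events and (B.3) elsewhere. The expectation of $\ell_t$ over the construction is then $\lesssim\phi(\min\{t,1-t\})+\delta^2+\delta^m$. Integrate against the Beta density, and choose a realization whose loss is at most the mean. □

### B.2 Ambiguity of the two random maps

**Lemma 3.** *In either case of Proposition 1, there is a random map $F$ such that, uniformly in $u_0,u_1$ and $t\in(0,1/2]$,*

$$\mathbb E\Gamma_t^2\lesssim\log(1/\delta)\,\min\{1,\delta/t\}^{2/\gamma}.$$

*Proof.* Since $\Gamma_t\le1$, we may assume $t>\delta$.

**Case (i).** Use the map (2). As $\gamma\ge1$, it takes values in $[0,1]^m$. It varies by at most $2^{-\gamma j}$ on a dyadic cube of level $j$, and it is constant on cubes of level $J$.

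Let $k$ be the least integer with $t2^{-\gamma k}\le\delta$. Then $1\le k\le J$ and

$$2^{-\gamma k}\le\delta/t<2^{\gamma}2^{-\gamma k}. \tag{B.4}$$

For $1\le j\le k$, let $B_j$ be the event that some admissible pair has $I_{j-1}(u_1')=I_{j-1}(u_1)$ and $I_j(u_1')\ne I_j(u_1)$.

We first list the cubes in which such a pair can lie. There are at most $2^{n(k-j+1)}$ choices for the level-$k$ cube containing $u_1'$. Given this cube, the first condition in (B.1) confines $u_0'$ to a box of side at most

$$2(t2^{-k}+2\delta)\le2\big(t^{1-1/\gamma}\delta^{1/\gamma}+2\delta\big)\le6\delta^{1/\gamma}<12\cdot2^{-J}.$$

This box meets at most $13^n$ cubes of level $J$. The resulting list of pairs of cubes is deterministic.

Fix a pair on the list. Let $x_0$ be the center of its level-$J$ cube, and let $x_1$ be the center of its level-$k$ cube. If these cubes contain an admissible pair, the second condition in (B.1) and (B.4) imply

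$$\|(1-t)(F^0(x_0)-F^0(u_0))+t(F^1(x_1)-F^1(u_1))\|_\infty\le3\delta.$$

The random vector attached to $I_j(x_1)$ in $F^1$ occurs exactly once in this expression, with coefficient $t2^{-\gamma j}$. Conditional on all the other vectors, the inequality has probability at most

$$\big(6\delta\,2^{\gamma j}/t\big)^m\lesssim2^{-\gamma m(k-j)}.$$

A union bound and the hypothesis $\gamma m-n\ge2$ give

$$\Pr(B_j)\lesssim2^{-(\gamma m-n)(k-j)}\le4^{j-k}.$$

An admissible pair whose target first leaves the cube of $u_1$ at level $j$ contributes at most $2^{1-j}$ to $\Gamma_t$. One whose target stays in $I_k(u_1)$ contributes at most $2^{-k}$. Therefore

$$\mathbb E\Gamma_t^2\le4^{-k}+\sum_{j=1}^k4^{1-j}\Pr(B_j)\lesssim k\,4^{-k}\lesssim\log(1/\delta)\,(\delta/t)^{2/\gamma}.$$

**Case (ii).** Identify $\mathbb R^n$ with $\mathbb C^{n/2}$. Let $F(u)=\frac12\mathbf 1+\zeta u$, where $\mathbf 1$ is the all-ones vector of $\mathbb R^n$ and $\zeta$ is uniform on the complex disc of radius $1/4$. Since $\|\zeta u\|_\infty\le\sqrt2\,|\zeta|\,\|u\|_\infty$, this map takes values in $[0,1]^m$.

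Let $\zeta_0,\zeta_1$ be the coefficients of the two copies. Subtracting $\zeta_0$ times the first vector in (B.1) from the second gives

$$t\,\|(\zeta_1-\zeta_0)(u_1'-u_1)\|_\infty\le3\delta.$$

Thus $\Gamma_t\le\min\{1,\,5\delta/(t|\zeta_1-\zeta_0|)\}$. The difference $\zeta_1-\zeta_0$ has a bounded density on the disc of radius $1/2$, so

$$\mathbb E\Gamma_t^2\lesssim\int_0^{1/2}\min\Big\{1,\frac{5\delta}{tr}\Big\}^2r\,dr\lesssim(\delta/t)^2\log(1/\delta).\qquad\square$$

*Proof of Proposition 1.* Combine Lemmas 2 and 3 with

$$\int_0^{1/2}t^{b-1}\min\{1,\delta/t\}^{2/\gamma}\,dt\lesssim\delta^{\min\{b,2/\gamma\}}\log(1/\delta).$$

In both cases $\gamma\ge1$ and $\gamma m\ge2$, so $\delta^2+\delta^m\le2\delta^{2/\gamma}$. □

### B.3 Choice of parameters

*Proof of Theorem 3.* The lower bound is (A.3). For the upper bounds we may assume $N$ is large, since $v=0$ has loss at most $D$. If $aD\le8$, then $2/D\ge(2+a)/(D+4)$, and the grid proves (10). Otherwise $D\ge5$, and we take

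$$m=\Big\lfloor\frac{a(D+2)}{2+a}\Big\rfloor,\qquad n=D-m,\qquad\gamma=\frac{n+2}{m}.$$

Then $1\le m<D$ and $\gamma\ge2/a\ge1$, so $2/\gamma\le b$. Moreover,

$$n+2<\frac{2(D+2)}{2+a}+1\le\frac{2(D+4)}{2+a}. \tag{B.5}$$

Let $\delta$ be a sufficiently large constant times $(\log N/N)^{1/m}$. Proposition 1(i) gives an encoder with at most $N$ values and

$$R_b\lesssim(\log N/N)^{2/(n+2)}\log^2N.$$

The strict inequality in (B.5) absorbs the logarithms and proves (10).

If $b\ge2$ and $4$ divides $D$, use Proposition 1(ii) with $m=D/2$ and the same form of $\delta$. The loss is $\lesssim(\log N/N)^{4/D}\log^2N\le N^{-4/D}\log^3N$. □

*Proof of Theorem 2.* Inequality (6) is (10) with $b=1$. Only the upper bound in (7) remains. The grid proves it when $D\le9$ or when $L$ is bounded by a constant. Assume therefore that $D\ge10$ and $L$ is large.

Take $m=\lceil(D+2)/3\rceil\le(D+4)/3$, $\gamma=2$, and $\delta=2\sqrt D/L$. These parameters satisfy Proposition 1(i). Its bound $N_0$ on the number of values does not depend on $P$, and $N_0\lesssim L^m\log L$. For large $L$, we thus have $N_0\le L^{(D+5)/3}\le N$. Put $q=\lfloor(N/N_0)^{1/D}\rfloor\ge1$.

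Write $qy=\kappa+\tilde y$ with $\kappa\in\{0,\dots,q-1\}^D$ and $\tilde y\in[0,1)^D$. The density of $\tilde Y$ is an average of $q^D$ values of the density of $Y$, so it is at most $M$. Apply Proposition 1 to its law to obtain $(\tilde h,\tilde v)$. Define $h(y)=(\kappa,\tilde h(\tilde y))$ and

$$v\big(z,t\mid(\kappa_0,c_0),(\kappa_1,c_1)\big)=\frac1q\Big[\kappa_1-\kappa_0+\tilde v\big(qz-(1-t)\kappa_0-t\kappa_1,\ t\mid c_0,c_1\big)\Big].$$

The encoder has at most $N$ values, the velocity is $L$-Lipschitz, and

$$R(h,v)=q^{-2}R(\tilde h,\tilde v)\lesssim N^{-2/D}L^{2m/D-1}\log^3L.$$

Since $2m/D-1\le-1/3+8/(3D)<-1/3+3/D$, this proves (7). □

## C PROOFS OF THE CONSEQUENCES AND COMPARISONS

### C.1 Minimizers and product sources

*Proof of Corollary 1.* Inequalities (3) and (4) give $\mathcal E(h)\gtrsim N^{-6/D}R(h,v)^{-2}$. Inserting the upper bounds in (6) and (7) gives (8) and the lower bound in (9). The upper bound in (9) follows from (1) and (7). Finally, independence gives $\mathbb E[Y_1\mid Y_0,h(Y_1)]=\mathbb E[Y_1\mid h(Y_1)]$. Every output computed from $Y_0$ and $h(Y_1)$ therefore has mean-square error at least $\mathcal E(h)$. □

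*Proof of Corollary 2.* Let $M_0$ bound the density of $P_0$, and put $a=\min\{b,2\}$. Applying (A.3) with $M=M_0^D$ gives

$$\Delta_b(r)\ge c_b\,M_0^{-(2+a)}\,2^{-(2+a)r}.$$

For the upper bound, fix a block length $d$. Encode each complete block of $d$ coordinates separately, with at most $2^{rd}$ values, and concatenate the velocities. Use velocity zero on the fewer than $d$ remaining coordinates. Losses add over blocks, and the remaining coordinates contribute at most $d$. By Theorem 3,

$$\Delta_b(r)\le A_{d,b,M_0}\,2^{-(2+a)rd/(d+4)}$$

for a constant independent of $r$. Take logarithms, divide by $r$, and let $r\to\infty$ and then $d\to\infty$. □

### C.2 Dimensions one and two

*Proof of Proposition 2(i).* The grid gives the upper bound. For the lower bound, split each cell of mass $\pi_c>0$ into $\lceil N\pi_c\rceil$ cells of equal mass. This cannot increase the optimal loss. We may thus assume there are at most $2N$ cells, each of mass $\pi_c\le1/N$.

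Let $f_c$ be the density of $P$ multiplied by the indicator of cell $c$. Define

$$A(x)=\sum_c\int f_c(y)f_c(y+x)\,dy.$$

This function is even, and $\int A=\sum_c\pi_c^2\ge1/(2N)$.

For fixed $t,z,c_0,c_1$, put

$$g(V)=f_{c_0}(z-tV)\,f_{c_1}(z+(1-t)V),\qquad G=\int g,\qquad G_k=\iint\|V-V'\|^kg(V)g(V')\,dV\,dV'.$$

The function $g$ is the joint density of $(Y_t,Y_1-Y_0)$ on the event that the codes are $(c_0,c_1)$. The conditional variance formula and a change of variables give

$$\ell_t\ge\sum_{c_0,c_1}\int\frac{G_2}{2G}\,dz,\qquad\sum_{c_0,c_1}\int G_k\,dz=\int\|x\|^kA(tx)A((1-t)x)\,dx,$$

with the convention $0/0=0$. We use the substitution $(r_0,r_1)=(tr,(1-t)r)$, for which $dr_0\,dr_1=r\,dr\,dt$. It plays the role of the Blaschke–Petkantschin formula of integral geometry.

Suppose $D=1$. Since $g\le M^2$, we have $\int|V-V'|g(V')\,dV'\ge G^2/(4M^2)$ for every $V$. Thus $G_1\ge G^3/(4M^2)$. Cauchy–Schwarz then gives $G_2\ge G_1^2/G^2\ge GG_1/(4M^2)$. Hence

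$$R\ge\frac1{8M^2}\int_0^1\!\!\int_{\mathbb R}|x|A(tx)A((1-t)x)\,dx\,dt=\frac{(\int A)^2}{16M^2}\ge\frac1{64M^2N^2}.$$

Suppose $D=2$. Bound one factor of $g$ by $M$, and integrate the factor whose coefficient of $V$ has absolute value at least $1/2$. This gives $G\le4M/N$. In polar coordinates,

$$\begin{aligned}
R&\ge\frac N{8M}\int_{S^1}\int_0^\infty\!\!\int_0^\infty(r_0+r_1)^2A(r_0\omega)A(r_1\omega)\,dr_0\,dr_1\,d\omega\\
&\ge\frac N{2M}\int_{S^1}\Big(\int_0^\infty rA(r\omega)\,dr\Big)^2d\omega\ \ge\ \frac N{4\pi M}\Big(\int A\Big)^2\ \ge\ \frac1{16\pi MN}.
\end{aligned}$$

The second step uses $(r_0+r_1)^2\ge4r_0r_1$, and the third is Cauchy–Schwarz. □

### C.3 A Gaussian source

*Proof of Proposition 2(ii).* Let $\mu(s)$ be the minimum mean-square error for $Y_1$ given $Y_0+sY_1$ and $h(Y_1)$. The substitution $s=t/(1-t)$ gives $R^{\mathrm G}=\int_0^\infty\mu(s)\,ds$. Centering by $\mathbb E[Y_1\mid h(Y_1)]$ and using the best scalar linear predictor gives

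$$\mu(s)\le\frac{\mathcal E}{1+s^2\mathcal E/D}.$$

Integration proves the upper bound, and in particular $R^{\mathrm G}<\infty$.

The identity of Guo et al. (2005), applied conditionally on the code, states that

$$I\big(Y_1;Y_0+sY_1\mid h(Y_1)\big)=\int_0^s r\,\mu(r)\,dr.$$

The right side is at most $sR^{\mathrm G}$. By (A.1), $\mu(s)\ge Q\exp(-2sR^{\mathrm G}/D)$. Integrating over $s$ gives $R^{\mathrm G}\ge DQ/(2R^{\mathrm G})$, which is the lower bound. By (3), every $N$-valued encoder therefore has $R^{\mathrm G}\gtrsim N^{-1/D}$. The upper bound shows that the grid encoder attains this order. □
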